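# ON THE CONVERGENCE RATE AND THE STEPSIZE THRESHOLD OF THE GENERALIZED PROXIMAL POINT ALGORITHM FOR WEAKLY CONVEX MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In convex minimization, the generalized proximal point algorithm (GPPA) converges linearly under an error bound, the Polyak–Łojasiewicz inequality, or quadratic growth. On nonconvex minimax problems it can diverge. We show that the same regularity conditions restore convergence, with no smoothness and no bound on the coupling of the variables. Let the objective be continuous, $\rho$-weakly convex in $x$ and concave in $y$. Let $h_x,h_y$ be the products of the constant proximal and relaxation parameters of the two variables, with $h_x\rho$ below a constant that depends only on the relaxation parameters. If the inner problems have uniform quadratic growth with constant $m$ and $h_x\rho/(h_ym)$ is below an absolute constant, then the mean squared stationarity measure is $O(1/k)$. If the value function also satisfies the Polyak–Łojasiewicz inequality, the iterates converge linearly. For concave inner problems on a set of diameter $D$, the GPPA reaches the accuracy $O(\rho D\sqrt{h_x/h_y})$, and this order is attained. These bounds tolerate small relative errors. Consequently, the unmodified extragradient method needs $O(\epsilon^{-4})$ iterations on smooth nonconvex–concave problems with a bounded inner domain, and $O(\epsilon^{-3})$ if the objective is affine in $y$. For $\sigma$-strongly concave inner problems, we show that the convergence threshold of the GPPA is exactly $h_x\rho=h_y\sigma$.

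**Keywords.** Generalized proximal point algorithm, Nonconvex minimax problem, Polyak–Łojasiewicz inequality, Quadratic growth, Extragradient method.

## 1. Introduction

This paper concerns the minimax problem

$$\min_{x\in X} f(x),\qquad f(x):=\max_{y\in Y}F(x,y), \tag{1.1}$$

where $X$ and $Y$ are closed convex sets and $F$ is $\rho_x$-weakly convex in $x$ and $\rho_y$-weakly concave in $y$. Given $z_k=(x_k,y_k)$ and proximal parameters $\lambda_x,\lambda_y>0$, let $p_k=(p_k^x,p_k^y)$ be the saddle point on $X\times Y$ of

$$F(x,y)+\frac{1}{2\lambda_x}\|x-x_k\|^2-\frac{1}{2\lambda_y}\|y-y_k\|^2. \tag{1.2}$$

The generalized proximal point algorithm (GPPA) with relaxation parameters $\gamma_x,\gamma_y\in(0,2)$ is

$$x_{k+1}=(1-\gamma_x)x_k+\gamma_xp_k^x,\qquad y_{k+1}=(1-\gamma_y)y_k+\gamma_yp_k^y. \tag{1.3}$$

We call $h_x=\gamma_x\lambda_x$ and $h_y=\gamma_y\lambda_y$ its stepsizes. The choice $\gamma_x=\gamma_y=1$ gives the proximal point algorithm (PPA).

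For convex–concave $F$, the classical convergence theory is that of monotone operators [3, 14], where metric subregularity yields linear rates [6]. For minimization, Liao, Ding and Zheng [8] derived linear rates for the PPA from an error bound, the Polyak–Łojasiewicz inequality, or quadratic growth. Xian and Guo [17] extended the convex case to relaxation parameters in $(0,1]$. A nonconvex problem (1.1) offers neither a monotone operator nor a decreasing objective. The iterates can spiral outward even when $f$ is strongly convex and $F$ is strongly concave in $y$.

Convergence without monotonicity is known under hypomonotonicity of the inverse operator [13] and under weak Minty conditions [4]. The work closest to ours is that of Grimmer, Lu, Worah and Mirrokni [5]. They proved global convergence of (1.3), with suitable under-relaxation, under a second-order condition called interaction dominance, and they gave cycling and divergent examples. For twice differentiable $F$, the one-sided form of their condition follows from strong concavity. It does not follow from concavity or quadratic growth.

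For explicit methods, convergence is usually obtained by making $h_x/h_y$ small in terms of the Lipschitz constants of $\nabla F$ [10, 11, 16, 18]. See [20] for bilinear coupling and [7] for the sharp order of this ratio near a solution. On smooth nonconvex–concave problems, this approach gives $O(\epsilon^{-6})$ iterations for gradient descent–ascent [10] and for the extragradient method [11]. The order $\epsilon^{-4}$ has been reached by adding a smoothing term to the algorithm [19], and $\epsilon^{-3}$, up to logarithms, by nested accelerated loops [9].

Our aim is to determine when the GPPA for (1.1) behaves like a descent method for $f$, under the regularity conditions of [8, 17]. In (i) and (ii), $h_x\rho_x$ is below a constant depending only on $\gamma_x,\gamma_y$.

(i) Suppose that the inner problems have uniform quadratic growth with constant $m$, and that $h_y\rho_y\le h_x\rho_x\le c\,h_ym$ for a small absolute constant $c$. Then the GPPA has a sublinear rate (Theorem 3.3). It converges linearly if $f$ satisfies the Polyak–Łojasiewicz inequality on a sufficiently large sublevel set (Theorem 3.5). No Lipschitz constant enters these results.

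(ii) If $F$ is only concave in $y$ and $Y$ has diameter $D$, then the GPPA reaches the accuracy $O(\rho_xD\sqrt{h_x/h_y})$ (Corollary 3.4). This order is attained by the PPA (Proposition 4.2).

(iii) For smooth $F$, concave in $y$, and bounded $Y$, the extragradient method with two constant stepsizes needs $O(\epsilon^{-4})$ iterations. It needs $O(\epsilon^{-3})$ if $F$ is affine in $y$ (Corollary 3.7).

(iv) Let $\lambda_x\rho_x<1$. The GPPA approaches stationarity on all $\sigma$-strongly concave problems whose value function has bounded sublevel sets if and only if $h_x\rho_x\le h_y\sigma$ (Theorem 4.1).

The main difficulty is that strong coupling makes the iterates rotate rapidly, so that $f$ can increase greatly in one step. We therefore build a Lyapunov function from exponential moving averages of the trajectory. Averaging the subgradient inequalities creates covariance terms, and we show that these terms telescope. Averaged subgradient inequalities are familiar from ergodic complexity analysis [12]. A moving average is part of the algorithm in [19], whereas here it appears only in the proof. The Lyapunov function for (iv) is a discrete counterpart of the generalized mixed potential of Brayton and Moser [1].

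Section 2 collects definitions and auxiliary lemmas. Section 3 proves the convergence rates, Section 4 treats the stepsize threshold, and Section 5 concludes.

## 2. Preliminaries

All spaces are Euclidean. A function $\psi$ is $\rho$-weakly convex if $\psi+\frac\rho2\|\cdot\|^2$ is convex. Its Fréchet subdifferential is $\partial\psi$, and $\operatorname{prox}_{\lambda,\psi}(a)$ is the minimizer of $\psi+\frac1{2\lambda}\|\cdot-a\|^2$. A superscript $i\in\{x,y\}$ denotes a block of a vector. We write

$$\|z\|_h^2=\frac{\|x\|^2}{h_x}+\frac{\|y\|^2}{h_y},\qquad \chi=\min_{i\in\{x,y\}}\gamma_i(2-\gamma_i)\in(0,1].$$

The following assumption is in force throughout.

**Assumption 2.1.** The sets $X,Y$ are nonempty, closed and convex, $z_0\in X\times Y$, and $F:X\times Y\to\mathbb R$ is continuous. Each $F(\cdot,y)$ is $\rho_x$-weakly convex and each $-F(x,\cdot)$ is $\rho_y$-weakly convex, where $\rho_x>0$ and $\rho_y\ge0$. The set $Y^*(x)=\arg\max_YF(x,\cdot)$ is nonempty for every $x\in X$, and $f^*=\inf_X f>-\infty$.

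We set $f=+\infty$ outside $X$, so that $f$ is proper, closed and $\rho_x$-weakly convex. The saddle point of (1.2) exists and is unique when $\lambda_i\rho_i<1$ for both blocks.

**Definition 2.2.** Let $\psi$ be proper, closed and weakly convex, with finite infimum $\psi^*$, and let $\nu\in(0,\infty]$. The error bound, the Polyak–Łojasiewicz inequality and quadratic growth on $[\psi\le\psi^*+\nu]$ mean that, for a positive constant and all $u$ in this set,

$$\operatorname{dist}(u,\arg\min\psi)\le\mu_e\operatorname{dist}(0,\partial\psi(u)), \tag{EB}$$

$$\mu\,(\psi(u)-\psi^*)\le\operatorname{dist}^2(0,\partial\psi(u)), \tag{PL}$$

$$\mu_q\operatorname{dist}^2(u,\arg\min\psi)\le\psi(u)-\psi^*. \tag{QG}$$

**Lemma 2.3.** [8, Theorem 3.1] *If $\arg\min\psi\ne\emptyset$, then* (EB) *and* (PL) *are equivalent and imply* (QG). *For convex $\psi$, all three are equivalent.*

We impose the weakest of these conditions on the inner problems, and we allow a slack. For constants $m>0$ and $b\ge0$, the *inner growth condition* is

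$$m\operatorname{dist}^2(y,Y^*(x))\le f(x)-F(x,y)+b\qquad\forall(x,y)\in X\times Y. \tag{IG}$$

For $b=0$, this is (QG) for $-F(x,\cdot)$ on $Y$, uniformly in $x$. The maximizers need not be unique. If $Y$ has diameter $D$, then (IG) holds for every $m$ with $b=mD^2$.

As in [2, 10], stationarity is measured by the gradient norm of the Moreau envelope,

$$\mathcal R(x)=2\rho_x\|x-\operatorname{prox}_{1/(2\rho_x),f}(x)\|.$$

It vanishes exactly when $0\in\partial f(x)$. This proximal mapping is $2$-Lipschitz, so $\mathcal R$ is $6\rho_x$-Lipschitz. The initial point enters our bounds through the finite nonnegative numbers

$$\Gamma=f(x_0)-\min_{x\in X}\{F(x,y_0)+\rho_x\|x-x_0\|^2\},\qquad B=f(x_0)-f^*+8\Gamma. \tag{2.1}$$

**Lemma 2.4.** *Let $a\in X$, a vector $u$ and $\varepsilon\ge0$ satisfy*

$$f(x)\ge f(a)-\varepsilon+\langle u,x-a\rangle-\rho_x\|x-a\|^2\qquad\forall x,$$

*and put $\Theta=\varepsilon+\|u\|^2/\rho_x$. Then $\mathcal R(a)^2\le16\rho_x\Theta$. If $f$ satisfies* (PL) *on $[f\le f(a)]$, then also $f(a)-f^*\le(6+16\rho_x/\mu)\Theta$.*

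*Proof.* Let $\hat a=\operatorname{prox}_{1/(2\rho_x),f}(a)$ and $r=\|\hat a-a\|$. Strong convexity of the proximal subproblem and the hypothesis give

$$\tfrac32\rho_xr^2\le f(a)-f(\hat a)\le\varepsilon+\|u\|r+\rho_xr^2\le\Theta+\tfrac54\rho_xr^2.$$

Hence $\rho_xr^2\le4\Theta$, which is the first claim, and $f(a)-f(\hat a)\le6\Theta$. Since $2\rho_x(a-\hat a)\in\partial f(\hat a)$, (PL) gives $f(\hat a)-f^*\le\mathcal R(a)^2/\mu$. □

We allow relative errors of the kind used in the hybrid proximal extragradient framework [12, 15].

**Definition 2.5.** A sequence $\{z_k\}$ is generated by the *GPPA with tolerance* $\tau\ge0$ if there are $p_k\in X\times Y$ and vectors $g_k$ such that $z_{k+1}=z_k-(h_xg_k^x,h_yg_k^y)$ and, for all $(x,y)\in X\times Y$,

$$F(x,p_k^y)\ge F(p_k)+\langle g_k^x,x-p_k^x\rangle-\tfrac{\rho_x}2\|x-p_k^x\|^2-\varepsilon_k, \tag{2.2}$$

$$F(p_k^x,y)\le F(p_k)-\langle g_k^y,y-p_k^y\rangle+\tfrac{\rho_y}2\|y-p_k^y\|^2+\varepsilon_k. \tag{2.3}$$

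Here $\varepsilon_k=\tau\|z_{k+1}-z_k\|_h^2$, and $s_k:=p_k-z_k+(\lambda_xg_k^x,\lambda_yg_k^y)$ must satisfy $\|s_k\|_h\le\tau\|z_{k+1}-z_k\|_h$.

By the optimality conditions for (1.2), the GPPA (1.3) has tolerance $0$, with $g_k^i=(z_k^i-p_k^i)/\lambda_i$.

**Normalization.** The substitution $x=\sqrt{h_x}\,x'$, $y=\sqrt{h_y}\,y'$ preserves Definition 2.5 and the numbers $\gamma_i,\tau,b,B$. It turns both stepsizes into $1$ and $\|\cdot\|_h$ into the Euclidean norm. It multiplies $\rho_x$, $\mathcal R^2$ and the (PL) constant of $f$ by $h_x$. It multiplies $\rho_y$, $m$ and any modulus of strong concavity by $h_y$.

All proofs below use these variables, and $\rho$ denotes the normalized $\rho_x$. With $\alpha_i=1/\gamma_i-1$ and $\kappa_i=\alpha_i+\frac12>0$, we have

$$z_{k+1}=z_k-g_k,\qquad p_k^i=z_{k+1}^i-\alpha_ig_k^i+s_k^i,\qquad\|s_k\|\le\tau\|g_k\|,\qquad\varepsilon_k=\tau\|g_k\|^2. \tag{2.4}$$

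Finally, fix a real number $n\ge1$. For a sequence $\{a_k\}_{k\ge-1}$, define its moving average and its differences by

$$\bar a_{-1}=a_{-1},\qquad\bar a_k=\frac{n\bar a_{k-1}+a_k}{n+1},\qquad\Delta a_{-1}=0,\qquad\Delta a_k=a_k-a_{k-1}.$$

Thus $\bar a_k=\sum_{t=-1}^k\pi_{k,t}a_t$ is a convex combination, with $\pi_{k,-1}=(\frac n{n+1})^{k+1}$. Put

$$\operatorname{Cov}_k(a,a')=\sum_{t=-1}^k\pi_{k,t}\langle a_t-\bar a_k,a'_t-\bar a'_k\rangle.$$

We omit the index $k$ when it is the same throughout a formula.

**Lemma 2.6.** *For all sequences $a,a'$,*

$$a-\bar a=n\,\Delta\bar a=n\,\overline{\Delta a},\qquad\operatorname{Cov}(a,a')=\frac{n+1}n\,\overline{\langle a-\bar a,a'-\bar a'\rangle}. \tag{2.5}$$

*Proof.* All terms vanish at $k=-1$, and the first equality restates the definition. Both $a-\bar a$ and $n\overline{\Delta a}$ solve $u_k=\frac n{n+1}(u_{k-1}+\Delta a_k)$. Both sides of the last equality solve $u_k=\frac n{n+1}u_{k-1}+\frac1n\langle a_k-\bar a_k,a'_k-\bar a'_k\rangle$. □

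## 3. Convergence Rates of the Generalized Proximal Point Algorithm

The parameters will be required to satisfy

$$h_y\rho_y\le h_x\rho_x\le c\min\{h_ym,\chi\},\qquad\tau\le c\chi, \tag{3.1}$$

where $c\in(0,\frac18]$ is an absolute constant fixed after Lemma 3.2. The first inequality is automatic for concave inner problems. In general, (3.1) permits weak concavity up to $\rho_y=cm$. It also implies $\lambda_i\rho_i<1$.

We first construct the Lyapunov function. Assume (IG) and (3.1) with $c=\delta^3$, where $\delta\in(0,\frac12]$, and take $n=\delta/\rho$. Then

$$n\rho=\delta,\qquad n\min\{m,\chi\}\ge\delta^{-2},\qquad\rho_y\le\rho\le m/8,\qquad\tau\le\delta\chi. \tag{3.2}$$

Let $\ell_k=F(p_k)$ for $k\ge0$, and extend the sequences by

$$p_{-1}=z_0,\qquad g_{-1}=s_{-1}=0,\qquad\ell_{-1}=f(x_0),\qquad\varepsilon_{-1}=\Gamma.$$

Define $\theta_k=\pi_{k,-1}\Gamma$ and

$$d=p-\bar p,\qquad w=g-\bar g,\qquad H^i=\operatorname{Cov}(g^i,p^i),\qquad e=\rho\operatorname{Cov}(p,p)+\bar\varepsilon,$$

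$$G^i=\|\bar g^i\|^2,\qquad S^i=nG^i+\kappa_i\|w^i\|^2,\qquad G=G^x+G^y,\qquad S=S^x+S^y,\qquad T=S+\bar S.$$

In the next two lemmas, $O(\cdot)$ hides absolute constants that do not depend on $\delta$.

**Lemma 3.1.** *For $k\ge0$ and $i\in\{x,y\}$,*

$$\langle g^i,d^i\rangle\le-\tfrac{n^2}2\Delta G^i-S^i+O(\delta)T,\qquad-\langle\bar g^i,d^i\rangle\le S^i+O(\delta)T, \tag{3.3}$$

$$H^i\le-\tfrac{n(n+1)}2\Delta\overline{G^i}+O(\delta)\bar S\le\tfrac{n+1}2\overline{G^i}+O(\delta)\bar S, \tag{3.4}$$

$$\rho\|d\|^2+\varepsilon\le O(\delta)T,\qquad e\le\theta+O(\delta)\bar S, \tag{3.5}$$

$$\|z_{k+1}-\bar p_k\|^2=O(n^2G_k+\bar S_k). \tag{3.6}$$

*Proof.* Apply (2.5) to $a_k=z_{k+1}$. This gives $z_{k+1}-\bar a_k=-n\bar g_k$. By (2.4), the vector $\hat d=d-(s-\bar s)$ therefore satisfies

$$\hat d^i=-n\bar g^i-\alpha_iw^i,\qquad\text{and}\qquad z_{k+1}^i-\bar p_k^i=(\alpha_i-n)\bar g_k^i-\bar s_k^i. \tag{3.7}$$

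Since $w=n\Delta\bar g$, we have $\langle\bar g^i,w^i\rangle=\frac n2\Delta G^i+\frac1{2n}\|w^i\|^2$. Hence

$$\langle w^i,\hat d^i\rangle=-\tfrac{n^2}2\Delta G^i-\kappa_i\|w^i\|^2. \tag{3.8}$$

Moreover,

$$\frac{\alpha_i^2}{\kappa_i}=\frac{2(1-\gamma_i)^2}{\gamma_i(2-\gamma_i)}\le\frac2\chi\le2\delta^2n.$$

It follows that

$$|\langle\bar g^i,\hat d^i\rangle+nG^i|=|\alpha_i\langle\bar g^i,w^i\rangle|\le\delta S^i,\qquad\|\hat d\|^2\le2nS. \tag{3.9}$$

Next we bound the terms containing $s$. Since $\chi\le\min\{n,8\kappa_x,8\kappa_y\}$,

$$\tau\|g\|^2\le2\delta\chi(\|\bar g\|^2+\|w\|^2)\le16\delta S. \tag{3.10}$$

Put $\Lambda=\|g\|+\overline{\|g\|}$. Then $\|g\|,\|\bar g\|\le\Lambda$, $\|s-\bar s\|\le\tau\Lambda$ and $\tau\Lambda^2\le32\delta T$. Thus replacing $d$ by $\hat d$ changes the inner products in (3.3) by $O(\delta)T$. As $g=\bar g+w$, (3.3) follows from (3.8) and (3.9).

By (3.10) and the Cauchy–Schwarz inequality, each of $|\operatorname{Cov}(g^i,s^i)|$, $\operatorname{Cov}(s,s)$ and $\|\bar s\|^2$ is at most $16\delta\bar S$. By (2.5),

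$$H^i=\tfrac{n+1}n\overline{\langle w^i,\hat d^i\rangle}+\operatorname{Cov}(g^i,s^i).$$

Now (3.8) and $-n\Delta\overline{G^i}=\overline{G^i}-G^i$ give (3.4).

Similarly, $\operatorname{Cov}(p-s,p-s)=\frac{n+1}n\overline{\|\hat d\|^2}\le4n\bar S$. Therefore $\operatorname{Cov}(p,p)=O(n\bar S)$, and also $\|d\|^2=O(nT)$. Together with $n\rho=\delta$ and (3.10), this proves (3.5). Finally, (3.6) follows from (3.7) and $|\alpha_i|\le2/\chi\le n$. □

Our Lyapunov function and its dissipation are

$$E=\bar\ell+\tfrac{n+1}2\big(3\overline{G^x}+4\overline{G^y}\big)+\tfrac n2(2G^x+G^y)+\tfrac12\bar S+8\theta,\qquad M=nG+\bar S+\theta.$$

Note that $E_{-1}=f^*+B$.

**Lemma 3.2** (Descent)**.** *If $\delta$ is below a sufficiently small absolute constant, then for all $k\ge0$ and all $x$,*

$$E_k\le E_{k-1}-\frac{M_k}{4n}+\frac{2b}n, \tag{3.11}$$

$$f(\bar p_k^x)+\tfrac14M_k-b\le E_k\le f(\bar p_k^x)+O(M_k), \tag{3.12}$$

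$$f(x)\ge f(\bar p_k^x)-b-O(M_k)+\langle\bar g_k^x,x-\bar p_k^x\rangle-\rho\|x-\bar p_k^x\|^2. \tag{3.13}$$

*Proof.* (i) *Averaged inequalities.* Weaken (2.2) and (2.3) by replacing the coefficients $\rho_i/2$ with $\rho$, and write $\ell_k$ for $F(p_k)$. By (2.1), the resulting inequalities hold at the index $-1$ too. Average them with the weights $\pi_{k,t}$, and apply Jensen's inequality for weakly convex functions in the other variable. For all $(x,y)\in X\times Y$, we obtain

$$F(x,\bar p^y)\ge\bar\ell-H^x-e+\langle\bar g^x,x-\bar p^x\rangle-\rho\|x-\bar p^x\|^2, \tag{3.14}$$

$$F(\bar p^x,y)\le\bar\ell+H^y+e-\langle\bar g^y,y-\bar p^y\rangle+\rho\|y-\bar p^y\|^2. \tag{3.15}$$

(ii) *Use of the growth condition.* Let $r=\operatorname{dist}(\bar p^y,Y^*(\bar p^x))$, and take a nearest maximizer as $y$ in (3.15). Since $\rho\le m/4$,

$$f(\bar p^x)-\bar\ell\le H^y+e+\|\bar g^y\|r+\rho r^2\le H^y+e+\frac{G^y}m+\frac m2r^2.$$

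On the other hand, (IG) and (3.14) at $x=\bar p^x$ give

$$mr^2\le f(\bar p^x)-\bar\ell+H^x+e+b.$$

Eliminating $r$ and using $1/m\le\delta^2n$ yields

$$f(\bar p^x)-\bar\ell\le H^x+2H^y+3e+2\delta^2nG^y+b. \tag{3.16}$$

(iii) *Comparison of the current point with the average.* Recall that $\ell-\bar\ell=n\Delta\bar\ell$. Take $x=\bar p^x$ in (2.2), and use $F(\bar p^x,p^y)\le f(\bar p^x)$ and (3.5). This gives

$$n\Delta\bar\ell\le f(\bar p^x)-\bar\ell+\langle g^x,d^x\rangle+O(\delta)T. \tag{3.17}$$

Bounding $F(p^x,\bar p^y)$ from below by (3.14) and from above by (2.3) gives

$$-n\Delta\bar\ell\le H^x+e-\langle\bar g^x,d^x\rangle+\langle g^y,d^y\rangle+O(\delta)T. \tag{3.18}$$

Add twice (3.17) to (3.18), and insert (3.16), (3.3) and (3.5). The dissipation terms combine as $-2S^x+S^x-S^y=-S$, so

$$n\Delta\bar\ell\le3H^x+4H^y-\tfrac{n^2}2\Delta(2G^x+G^y)-S+7\theta+2b+O(\delta)T.$$

We now use the first inequality in (3.4), together with $n\Delta\bar S=S-\bar S$ and $n\Delta\theta=-\theta$. The result is

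$$n\Delta E\le-\big(\tfrac12-O(\delta)\big)T-\theta+2b.$$

Since $T\ge nG+\bar S$, this proves (3.11) for small $\delta$.

(iv) *Comparison of $E$ with $f$.* By (3.16), (3.5) and the second inequality in (3.4),

$$E+b-f(\bar p^x)\ge\big(\tfrac12-O(\delta)\big)(nG+\bar S)+5\theta\ge\tfrac14M$$

for small $\delta$. This is the lower bound in (3.12).

Since $(n+1)\bar G\le2\bar S$, both $E-\bar\ell$ and $H^x+e$ are at most $O(M)$. Thus (3.14) implies

$$f(x)\ge E-O(M)+\langle\bar g^x,x-\bar p^x\rangle-\rho\|x-\bar p^x\|^2.$$

Taking $x=\bar p^x$ gives the upper bound in (3.12). Inserting the lower bound gives (3.13). □

From now on, $\delta$ is fixed so that Lemma 3.2 holds, and $c=\delta^3$. Absolute constants may depend on this choice.

**Theorem 3.3** (Sublinear convergence rate)**.** *Let Assumption 2.1,* (IG) *and* (3.1) *hold, and let $\{z_k\}$ be generated by the GPPA with tolerance $\tau$. There is an absolute constant $C\ge1$ such that, for all $K\ge1$,*

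$$\frac1K\sum_{k=1}^K\mathcal R(x_k)^2\le C\left(\frac{B+b}{h_xK}+\rho_xb\right). \tag{3.19}$$

*In particular, if $b=0$, then every cluster point of $\{x_k\}$ is a stationary point of $f$.*

*Proof.* Apply Lemma 2.4 to (3.13). Since $G/\rho=nG/\delta$, we have $\Theta=b+O(M_k)$, and so $\mathcal R(\bar p_k^x)^2=O(\rho(M_k+b))$. By (3.6), $\rho^2\|x_{k+1}-\bar p_k^x\|^2=O(\rho M_k)$. The Lipschitz continuity of $\mathcal R$ now gives

$$\mathcal R(x_{k+1})^2=O(\rho(M_k+b)).$$

Summing (3.11) and using $E_{K-1}\ge f^*-b$, we obtain

$$\rho\sum_{k=0}^{K-1}M_k\le4\delta(B+b)+8\rho Kb.$$

These two estimates give (3.19) in the original variables. If $b=0$, then $\sum_k\mathcal R(x_k)^2<\infty$, and the last claim follows from the continuity of $\mathcal R$. □

**Corollary 3.4** (Concave inner problems)**.** *Let Assumption 2.1 hold with $\rho_y=0$, and let $Y$ have diameter $D<\infty$. If $h_x\rho_x\le c\chi$ and $\tau\le c\chi$, then the GPPA with tolerance $\tau$ satisfies, for every $h_y>0$ and $K\ge1$,*

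$$\frac1K\sum_{k=1}^K\mathcal R(x_k)^2\le\frac Cc\left(\frac B{h_xK}+\frac{\rho_xD^2}{h_yK}+\frac{h_x}{h_y}\rho_x^2D^2\right). \tag{3.20}$$

*Proof.* Apply Theorem 3.3 with $m=h_x\rho_x/(ch_y)$ and $b=mD^2$. □

We next add a regularity condition on $f$. By Lemma 2.3, (PL) below may be replaced by (EB), or by (QG) if $f$ is convex, when $f$ has a minimizer.

**Theorem 3.5** (Linear convergence rate)**.** *Let the hypotheses of Theorem 3.3 hold with $b=0$. Suppose that $f$ satisfies* (PL) *with constant $\mu$ on $[f\le f^*+\nu]$, where $\nu\ge B$. Then $z_k$ converges to a point $z^*=(x^*,y^*)$ with $x^*\in\arg\min f$ and $y^*\in Y^*(x^*)$, and*

$$\|z_k-z^*\|_h^2\le\frac{36B}q(1-q)^k,\qquad q=c_1\min\{h_x\mu,\ h_ym,\ \chi\}, \tag{3.21}$$

*where $c_1\in(0,1)$ is an absolute constant. Moreover, $f(p_k^x)-f^*\le C'(1-q)^k$ with $C'$ independent of $k$.*

*Proof.* Increase $\rho_x$ to the largest value allowed by (3.1). This preserves Assumption 2.1 and Definition 2.5, and it does not increase $B$. We may therefore assume that $n=\delta^{-2}/\min\{m,\chi\}$.

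Put $\mathcal E_k=E_k-f^*$. By Lemma 3.2, $f(\bar p_k^x)\le E_k\le f^*+B$ and $\mathcal E_k\ge M_k/4$ for $k\ge0$. Hence the second part of Lemma 2.4 applies to (3.13). With (3.12) and (3.11), it gives

$$\mathcal E_k\le O(1+\rho/\mu)\,M_k\le O(n+1/\mu)\,(\mathcal E_{k-1}-\mathcal E_k).$$

For a sufficiently small $c_1$, we thus have $q\le1/n$ and

$$\mathcal E_k\le(1-q)\mathcal E_{k-1}\le(1-q)^{k+1}B. \tag{3.22}$$

By (3.11) and (3.22), both $\frac14\|\bar g_j\|^2$ and $q\mathcal E_{j-1}$ are at most $\mathcal E_{j-1}-\mathcal E_j$. Taking their geometric mean yields

$$\sqrt q\,\|\bar g_j\|\le4\big(\sqrt{\mathcal E_{j-1}}-\sqrt{\mathcal E_j}\big).$$

The sequence $z_{k+1}+n\bar g_k$ has increments $-\bar g_k$, so it converges to some $z^*$. Also, $n^2\|\bar g_k\|^2\le4n\mathcal E_k\le4\mathcal E_k/q$. Therefore, for $k\ge-1$,

$$\|z_{k+1}-z^*\|\le n\|\bar g_k\|+\sum_{j>k}\|\bar g_j\|\le6\sqrt{\mathcal E_k/q}.$$

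This proves (3.21).

Since $M_k\to0$, (3.6) shows that $\bar p_k\to z^*$, so $z^*\in X\times Y$. Lower semicontinuity gives $f(x^*)=f^*$. By (3.14), $F(\bar p_k)\ge E_k-O(M_k)$, and hence $F(z^*)\ge f^*$. Thus $y^*\in Y^*(x^*)$.

Finally, the argument for (3.16), applied to (2.3) and (IG) at $p_k$, gives $f(p_k^x)-\ell_k\le2\|g_k^y\|^2/m+2\varepsilon_k$. Taking $x=x^*$ in (2.2) gives

$$\ell_k-f^*\le\|g_k^x\|\,\|p_k^x-x^*\|+\rho\|p_k^x-x^*\|^2+\varepsilon_k.$$

By (3.21) and (2.4), all these terms are bounded by multiples of $(1-q)^k$. □

**Remark 3.6.** The order of $q$ is the best possible, even without coupling. For $F(x,y)=\frac\mu4x^2-my^2$, the GPPA multiplies $x$ by $1-h_x\mu/(2+\lambda_x\mu)$ and $y$ by $1-2h_ym/(1+2\lambda_ym)$. Increasing the curvatures preserves the hypotheses and sends these factors to $1-\gamma_i$. Thus, under (3.1), arbitrary coupling changes the worst-case rate by at most an absolute factor. If $F$ is convex–concave, then $\rho_x$ may be chosen arbitrarily small, and (3.1) places no restriction on $\lambda_i$ or $\gamma_i$.

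We close this section with an explicit method. Suppose that $F$ is continuously differentiable near $X\times Y$ and that, on $X\times Y$,

$$\|\nabla_xF(z)-\nabla_xF(z')\|\le L_{xx}\|x-x'\|+L_{xy}\|y-y'\|,$$

$$\|\nabla_yF(z)-\nabla_yF(z')\|\le L_{xy}\|x-x'\|+L_{yy}\|y-y'\|.$$

With $A=(h_x\nabla_xF,-h_y\nabla_yF)$, the extragradient method is

$$p_k=\Pi_{X\times Y}(z_k-A(z_k)),\qquad z_{k+1}=\Pi_{X\times Y}(z_k-A(p_k)). \tag{3.23}$$

For a ratio $r>0$, we choose

$$L(r)=L_{xx}+\sqrt r\,L_{xy}+rL_{yy},\qquad h_x=\frac c{2L(r)},\qquad h_y=rh_x.$$

**Corollary 3.7.** *Assume this smoothness and Assumption 2.1, with $\rho_y=0$ and $\rho_x\le L_{xx}$. Let $0<\epsilon^2\le\rho_xB$.*

(i) *If* (IG) *holds with $b=0$ and $r=\rho_x/(cm)$, then* (3.23) *produces an iterate with $\mathcal R(x_k)\le\epsilon$ within $O(L(r)B\epsilon^{-2})$ iterations.*

(ii) *If $Y$ has diameter $D\in(0,\infty)$ and $r=2C\rho_x^2D^2/(c\epsilon^2)$, then it does so within*

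$$O\left(B\left(\frac{L_{xx}}{\epsilon^2}+\frac{\rho_xDL_{xy}}{\epsilon^3}+\frac{\rho_x^2D^2L_{yy}}{\epsilon^4}\right)\right)$$

*iterations. The last term is absent if $F$ is affine in $y$.*

*Proof.* Following [12], we check that (3.23) is a GPPA with $\gamma_x=\gamma_y=1$ and tolerance $c$. In normalized variables, $A=(\nabla_xF,-\nabla_yF)$ is $(c/2)$-Lipschitz. Put $g=z_k-z_{k+1}$ and $s=p_k-z_{k+1}$. Then

$$\|s\|\le\|A(p_k)-A(z_k)\|\le\tfrac c2(\|s\|+\|g\|).$$

Hence $\|s\|\le\|A(p_k)-A(z_k)\|\le c\|g\|$.

The vector $v=g-A(p_k)$ is normal to $X\times Y$ at $z_{k+1}$. Thus (2.2) and (2.3) hold with the nonnegative errors $-\langle v^x,s^x\rangle$ and $-\langle v^y,s^y\rangle$. The vector $v'=z_k-A(z_k)-p_k$ is normal at $p_k$, so $\langle v',s\rangle\ge0$. The sum of the two errors is therefore at most

$$\langle v'-v,s\rangle=\langle A(p_k)-A(z_k)-s,s\rangle\le\tfrac14\|A(p_k)-A(z_k)\|^2\le c\|g\|^2.$$

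This verifies Definition 2.5.

Condition (3.1) holds with $m=\rho_x/(cr)$, so (i) follows from (3.19). In (ii), take $b=mD^2=\epsilon^2/(2C\rho_x)\le B$. The right-hand side of (3.19) is then at most $2CB/(h_xK)+\epsilon^2/2$. □

## 4. The Stepsize Threshold of the Generalized Proximal Point Algorithm

If $F$ is $\sigma$-strongly concave in $y$, then (IG) holds with $m=\sigma/2$ and $b=0$. For this class, we determine the admissible stepsizes exactly. In particular, the bound on $h_x/h_y$ in (3.1) is necessary up to the value of $c$.

**Theorem 4.1** (Exact threshold)**.** *Fix $\rho_x,\sigma,\lambda_x,\lambda_y>0$ and $\gamma_x,\gamma_y\in(0,2)$, with $\lambda_x\rho_x<1$.*

(i) *Let $h_x\rho_x\le h_y\sigma$. Suppose that Assumption 2.1 holds, $F$ is $\sigma$-strongly concave in $y$, and $f$ has bounded sublevel sets. Then the sequence* (1.3) *is bounded, $z_{k+1}-z_k\to0$, and every cluster point $(x^*,y^*)$ satisfies $0\in\partial f(x^*)$ and $y^*\in Y^*(x^*)$. If moreover $h_x\rho_x<h_y\sigma$ and $f$ satisfies* (PL) *globally, then $z_k$ converges R-linearly to a solution of* (1.1).

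(ii) *Let $h_x\rho_x>h_y\sigma$. There is a quadratic $F$ on $\mathbb R\times\mathbb R$, $\rho_x$-weakly convex in $x$ and $\sigma$-strongly concave in $y$, such that $f$ is strongly convex and* (1.3) *satisfies $\|z_k\|\to\infty$ for every $z_0\ne0$.*

*Proof.* In normalized variables, $\lambda_x\rho_x<1$ reads $\rho<\gamma_x$.

(i) Here $\rho\le\sigma$, there are no errors, and (2.3) holds with $-\sigma$ in place of $\rho_y$. For $k\ge1$, (2.4) gives $\Delta p_k^i=-g_k^i-\alpha_i\Delta g_k^i$. Hence

$$R^i:=\langle\Delta g^i,\Delta p^i\rangle=-\tfrac12\Delta\|g^i\|^2-\kappa_i\|\Delta g^i\|^2. \tag{4.1}$$

Put $Q=\rho\|\Delta p^x\|^2-\sigma\|\Delta p^y\|^2$. Bound $F(p_{k-1}^x,p_k^y)$ by (2.2) at index $k$ and by (2.3) at index $k-1$. With $\ell_k=F(p_k)$, this gives

$$\begin{aligned}\Delta\ell&\le\langle g_k^x,\Delta p^x\rangle-\langle g_{k-1}^y,\Delta p^y\rangle+\tfrac12Q\\&=-\|\Delta p^x\|^2+\|\Delta p^y\|^2-\alpha_xR^x+(\alpha_y+1)R^y+\tfrac12Q.\end{aligned} \tag{4.2}$$

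Adding the first line to its counterpart with $k$ and $k-1$ exchanged gives

$$0\le R^x+R^y+Q. \tag{4.3}$$

Choose $\vartheta\in[\max\{1/\sigma,1/\gamma_x\},1/\rho]$. Then $\vartheta>\frac12$ and $\vartheta-\kappa_x\ge\frac12$. Define

$$W=\ell+\tfrac12(\vartheta-\kappa_x)\|g^x\|^2+\tfrac12(\vartheta+\kappa_y)\|g^y\|^2.$$

Add $\vartheta-\frac12$ times (4.3) to (4.2) and use (4.1). We obtain

$$\begin{aligned}\Delta W\le{}&-(1-\vartheta\rho)\|\Delta p^x\|^2-(\vartheta\sigma-1)\|\Delta p^y\|^2\\&-\kappa_x(\vartheta-\kappa_x)\|\Delta g^x\|^2-\kappa_y(\vartheta+\kappa_y)\|\Delta g^y\|^2.\end{aligned} \tag{4.4}$$

Maximizing (2.3) over $y$ gives $f(p^x)\le\ell+\|g^y\|^2/(2\sigma)$. Consequently,

$$W\ge f(p^x)+\tfrac14\|g^x\|^2+\tfrac{\kappa_y}2\|g^y\|^2.$$

Since $W$ is nonincreasing, $\{p_k^x\}$ and $\{g_k\}$ are bounded, and (4.4) gives $\Delta g_k\to0$. Taking $y=y_0$ in (2.3) yields

$$\tfrac\sigma2\|p_k^y-y_0\|^2\le W_0-F(p_k^x,y_0)+\|g_k^y\|\,\|p_k^y-y_0\|.$$

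Thus $\{p_k^y\}$ is bounded, and so is $\{z_k\}$.

For each fixed $j\ge1$, we have $z_k-z_{k+j}=jg_k+o(1)$ as $k\to\infty$. The left-hand side is bounded independently of $j$, so $g_k\to0$. At a cluster point $z^*$, (2.3) gives $F(z^*)=f(x^*)$. Then (2.2) gives $f(x)\ge f(x^*)-\frac\rho2\|x-x^*\|^2$, which implies $0\in\partial f(x^*)$.

If $\rho<\sigma$, choose $\vartheta$ in the interior of its interval. Since $g^i=-\Delta p^i-\alpha_i\Delta g^i$, (4.4) gives $\|g_k\|^2\le C_1(W_{k-1}-W_k)$ for some $C_1$. Under (PL), apply Lemma 2.4 with $a=p_k^x$, $u=g_k^x$ and $\varepsilon=\|g_k^y\|^2/(2\sigma)$. As $\ell_k\le f(p_k^x)$, it gives $W_k-f^*\le C_2\|g_k\|^2$ for some $C_2$. Hence $W_k-f^*$ and $\|g_k\|$ decay geometrically. The limit of $z_k$ is stationary, and (PL) makes it a solution.

(ii) Now $\rho>\sigma$. For a small $\eta>0$, let

$$F(x,y)=-\tfrac\rho2x^2+\omega xy-\tfrac\sigma2y^2,\qquad\omega^2=\rho\sigma+\eta.$$

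Then $f(x)=\eta x^2/(2\sigma)$. The GPPA is $z_{k+1}=(I-N)z_k$, where

$$N=A(I+PA)^{-1},\qquad A=\begin{pmatrix}-\rho&\omega\\-\omega&\sigma\end{pmatrix},\qquad P=\operatorname{diag}(1/\gamma_x,1/\gamma_y).$$

We have $J:=\det(I+PA)=1-\rho/\gamma_x+\sigma/\gamma_y+\eta\det P>0$, and

$$J\det(I+tN)=\det(I+(P+tI)A)=J+(\sigma-\rho+\eta\operatorname{tr}P)\,t+\eta t^2.$$

For small $\eta$, this shows that $\operatorname{tr}N<0<\det N$. Both eigenvalues of $N$ then have negative real part, so both eigenvalues of $I-N$ lie outside the closed unit disc. □

Without inner growth, the last term in (3.20) cannot be removed or reduced in order.

**Proposition 4.2.** *Let $\gamma_x=\gamma_y=1$, $0<h_x\rho_x\le\frac14$ and $h_y,D>0$. There are a problem satisfying the hypotheses of Corollary 3.4 on $F$ and $Y$, and an initial point, for which* (1.3) *satisfies $\mathcal R(x_k)=\rho_xD\sqrt{h_x/h_y}$ for all $k$.*

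*Proof.* In normalized variables, let $X=Y$ be the disc of radius $r=D/(2\sqrt{h_y})$ centered at the origin of $\mathbb R^2=\mathbb C$, and let

$$F(x,y)=-\tfrac\rho2\|x\|^2+\sqrt\rho\,\langle x,y\rangle.$$

Take $A$ as in the preceding proof, with $\sigma=0$ and $\omega=\sqrt\rho$. It has a nonreal eigenvalue $\zeta$ with $\operatorname{Re}\zeta=-\rho/2$ and $|\zeta|^2=\rho$, so $|1+\zeta|=1$. An eigenvector $z_0\in\mathbb C^2$ satisfies $-\sqrt\rho\,x_0=\zeta y_0$, and we scale it so that $|x_0|=|y_0|=r$.

The points $z_k=(1+\zeta)^{-k}z_0$ lie in $X\times Y$ and satisfy $z_k=(I+A)z_{k+1}$. They are therefore the PPA iterates. On $X$, we have $f(x)=\sqrt\rho\,r\|x\|-\frac\rho2\|x\|^2$. Since $2\rho\le\sqrt\rho$, we get $2\rho x_k\in\partial f(0)$. Hence $\operatorname{prox}_{1/(2\rho),f}(x_k)=0$ and $\mathcal R(x_k)=2\rho r$. Undoing the normalization gives the claim. □

**Remark 4.3.** A bound of the form $\rho_y=O(m)$ is also needed under (IG). On $[0,1]^2$, let $F(x,y)=m[(1-y)(x-2y)-y]$. This function is affine in $x$ and has $\rho_y=4m$. It satisfies (IG) with $b=0$, $Y^*(x)=\{0\}$ and $f(x)=mx$. Since $\nabla F(1,1)=0$, the point $(1,1)$ is fixed by (1.3) whenever $\lambda_y\rho_y<1$. However, $0\notin\partial f(1)$.

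## 5. Conclusion

The regularity conditions that govern the GPPA in convex minimization also govern it on nonsmooth weakly convex minimax problems. Under the parameter condition (3.1), uniform quadratic growth of the inner problems gives a sublinear rate, and the Polyak–Łojasiewicz inequality for the value function then gives a linear rate of optimal order. The same Lyapunov function covers concave inner problems on bounded sets and the extragradient method.

The parameters were constant throughout, and the small constant $c$ was not optimized. We determined the exact threshold only under strong concavity. Its value under quadratic growth remains open.
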